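# Online Reciprocal Recommendation: Induced Matchings Determine the Cost of Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A reciprocal recommender looks for pairs of users who like each other, and can question a user only when that user logs in. We determine which preference models allow a matchmaker to approach the performance of an omniscient one with a bounded number of logins per user. They are exactly the models whose graphs of mutual likes have induced matchings of bounded size. If this size is $k$, then $O(k\log^4k)$ logins per user suffice in a large market, for any fixed accuracy and whatever the unreciprocated likes are. Conversely, $\Omega(k)$ logins are necessary in every model with symmetric feedback. The upper bound is attained by a linear-time algorithm that does not know the model and tolerates adversarial perturbations. Previous guarantees for this problem required more than $\sqrt n$ logins for each of the $n$ users on a side, even with two clusters.

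## 1 Introduction

Dating sites, job boards and mentoring platforms recommend people to people. A recommendation succeeds only if both people accept it, and each of them will look at only a few candidates. The basic question for such a platform is how much of each user's attention must go into learning before it can recommend almost as well as if it knew everything.

Vitale, Parotsidis and Gentile [15] gave this question a sequential model and a benchmark, the Omniscient Matchmaker. They showed that some structure is indispensable, and proposed clusterability of the feedback that users receive. With $n$ users per side, $M$ matches, and $C^B$ and $C^G$ clusters, their algorithm SMILE finds $\Theta(M)$ matches in
$$T=\omega\big(n(C^B+C^G)+n^3\log n/M\big)$$
rounds, provided that the Omniscient Matchmaker finds all $M$. The proviso forces $M\le T$, and hence $T=\omega(n^{3/2}\sqrt{\log n})$. This leaves open what happens when the number of logins per user does not grow with the platform, and which structure is actually needed.

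We answer both questions with one parameter. The *exclusivity* $k$ of a market is the largest number of matching couples such that no member of one couple matches a member of another. After recalling the protocol (Section 2), we show that large exclusivity obstructs learning in every preference model (Section 3). We then show that in large markets it is the only obstruction (Section 4). For any fixed accuracy,
$$T=\widetilde O\big(k\,(n+C^2)\big)$$
rounds suffice, where $C$ is a covering number of the matrix of matches, itself bounded in terms of $k$. Thus the number of clusters, which can be exponential in $k$, is paid for once by the whole market. Each user pays only for $k$.

## 2 Preliminaries

We use the protocol of [15]. A *market* consists of a set $B$ of $n$ boys, a set $G$ of $n$ girls, and hidden signs $\sigma:(B\times G)\cup(G\times B)\to\{-1,+1\}$. A pair $(b,g)$ is a *match* if $\sigma(b,g)=\sigma(g,b)=+1$. Let $H\in\{0,1\}^{B\times G}$ be the indicator matrix of the matches.

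There are $T$ rounds, with $n\le T\le n^2$. In each round a uniformly random boy $b$ logs in, the matchmaker $A$ recommends a girl $g'$, and $\sigma(b,g')$ is revealed. The same then happens with the sides exchanged. A match is *uncovered* once both its signs have been revealed. Each user logs in $\tau=T/n$ times on average.

Let $M_T(A)$ be the number of matches uncovered by $A$. Let $M_T^*$ be the number uncovered by the Omniscient Matchmaker, which is the largest possible given $\sigma$ and the whole login sequence. The *regret* is $\mathbb E M_T^*-\mathbb EM_T(A)$.

For matrices, $\|x\|$ is the average absolute entry and $\langle x,y\rangle$ is the average entrywise product. We write $\mathrm{Ent}$ for entropy and $I$ for mutual information, both in nats. Constants in $O(\cdot)$ are absolute.

To *serve* a list of pairs means that each user, on logging in, is shown his or her next partner on the list, or anyone if none remains. An *$a$-set* is a set of pairs in which every user occurs at most $a$ times. Proofs are collected in the appendices.

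## 3 Limitations and Omniscient Behavior

**Definition 1.** The *exclusivity* of a Boolean matrix is the order of its largest identity submatrix, allowing rows and columns to be reordered. Equivalently, it is the size of a largest induced matching. The exclusivity of a market is that of $H$.

**Definition 2.** A *preference model* consists of two arbitrary sets of types, one per side, and a sign function between them. Its markets arise by assigning types to users in any way, with repetitions allowed. Its exclusivity is the supremum over its markets. It is *symmetric* if the two signs of every pair agree.

Every relation of mutual interest is realized by a symmetric model. The following lower bound holds even for matchmakers that know the model.

**Theorem 1.** *Consider any preference model of exclusivity at least $k\ge2$, and let $\tau\le n/k$. There is a distribution over its markets under which $\mathbb EM_T^*\ge(1-3/\sqrt\tau)T$, while every matchmaker $A$ satisfies*
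$$\mathbb EM_T(A)\le 4T\sqrt{\tau/\log_2k}.$$
*If the model is symmetric, then also $\mathbb EM_T(A)\le3T(\tau/k)^{1/4}$.*

Small exclusivity by itself can help only in markets of size exponential in $k$.

**Theorem 2.** *Let $n,\tau\to\infty$ with $\tau\le n/2$. Every matchmaker has regret at least $(1/3-o(1))T$ on some market of exclusivity at most $2\log_2n$.*

The benchmark is well approximated by a linear program. A *$K$-plan* is a matrix $y\in[0,K]^{B\times G}$ whose row means and column means are all at most $1$. Let $v_H(K)$ be the maximum of $\langle y,H\rangle$ over $K$-plans. Lemma 1 shows that
$$v_H(n/\tau)-2/\sqrt\tau\ \le\ \mathbb EM_T^*/T\ \le\ v_H(n/\tau).\tag{1}$$

## 4 A model based on exclusivity of matches

Bounded exclusivity places no restriction on unreciprocated likes. Here are three examples.

- **Clusters.** If the received feedback forms $C^B$ and $C^G$ exact clusters, as in [15] with radius zero, then $k\le C^BC^G$. Indeed, if $(b,g)$ and $(b',g')$ are matches with the same pair of clusters, then $(b,g')$ is a match too.
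- **Scores.** If a pair matches exactly when the sum of its two real scores is nonnegative, then $k\le1$. All $n$ rows of $H$ may be different.
- **Alternative criteria.** If a pair matches exactly when it passes at least one of $r$ such score tests, then $k\le r$. Sharing one of $r$ interests is a special case, in which the rows of $H$ can need $2^{\Omega(r)}$ clusters even at radius $n/4$.

**Related work.** The closest work is [15]. Online collaborative filtering without repetition has been analyzed under biclustering [12], but items there need not consent and can be shown to everyone. Giraud et al. [4] treat pair discovery with per-node budgets in a two-community block model. Tang, Chen and Xu [14] learn matchings with low-rank rewards.

Up to an additive one, exclusivity is the $\emptyset$-centered star number [5, 6] of the rows of $H$. Devale, Phillips and Ramaswami [3] use that number to classify mistake rates in self-directed apple tasting, where one concept from a known class is learned on known points. Here the class and the types on both sides are unknown, and every user has a capacity.

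Behnezhad and Ghafari [2] exploit the fact that random sampling quickly finds a large matching unless it is nearly induced. Lemma 2 rests on the same idea. Their algorithm may waste most of its queries, whereas we need a nearly optimal success rate. Mande, Sanyal and Zamaraev [10] show that exact reconstruction takes $\Theta(n^2)$ queries for matchings and $\Theta(n\log n)$ for half graphs, which have $k=1$.

Our proofs also draw on entropy-regularized matchings [1], one-inclusion graphs [7, 8], and the pinning argument of [11, 13].

### 4.1 An algorithm with nearly optimal horizon

Fix an integer $k\ge1$ and $\varepsilon\in(0,1/10]$, and set
$$\ell=\lceil\log_2(k/\varepsilon^2)\rceil,\qquad \tau_0=\frac{k\ell^4}{\varepsilon^4},\qquad K=\min\Big\{\frac k\varepsilon,\frac n\tau\Big\},\qquad\delta=\frac{\varepsilon^2}k.$$
Note that $K\ge1$ and $K\delta\le\varepsilon$.

**Definition 3.** A *reference* for $\sigma$ is a market $\sigma^\circ$ on the same users, of exclusivity at most $k$, such that all but at most $\delta n^2$ of its matches are matches of $\sigma$. We write $H^\circ$ for its match matrix and $\mathrm{OPT}^\circ$ for its value of $\mathbb EM_T^*$.

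If $\sigma$ has exclusivity at most $k$, it is its own reference, and the theorems below bound the regret. In general an adversary may delete $\delta n^2$ matches from $\sigma^\circ$ and add any number.

The main difficulty is as follows. A good plan may have to concentrate on a $1/k$ fraction of all pairs, and the rows of $H$ may have VC dimension $k$. Standard learning bounds multiply these two costs and give about $k^2$ logins per user.

We prove that a matrix of exclusivity $k$ with row and column means at most $p$ can be approximately described with only $\widetilde O(pk)$ bits per user (Lemmas 4–6). We also build a nearly optimal plan from pieces of $H$, where a piece of weight $w$ has row and column means $O(1/w)$ (Lemma 3). The cost of learning a piece is its weight times its description length. This is $\widetilde O(k)$ at every scale.

These facts dictate the search space. The *entropy of a partition* is that of the class of a uniformly random element. Given an integer $C\ge1$, let $\mathcal Z(\eta)$ consist of the Boolean matrices that are constant on the blocks of a row partition and a column partition, each with at most $2C$ classes and entropy at most $\eta$.

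Put $\Lambda=\lceil\ell/\varepsilon\rceil$. Let $w_1,\dots,w_J$ list each of $K,K/2,\dots,K/2^\ell$ exactly $\Lambda+\ell+1$ times, so that $J=O(\ell^2/\varepsilon)$. Put $s_0=\lceil192Jk/\varepsilon\rceil$ and $h=54k\ln^2(es_0K)=O(k\ell^2)$. Define
$$\mathcal P=\mathrm{conv}\Big\{x=\sum_jw_jZ_j:\ Z_j\in\mathcal Z(h/w_j),\ \|x\|\le3\Big\}.$$

> **Algorithm 1: SPARK (Sampling Pairs And Ranking $K$-plans)**
>
> **Input:** $T,k,\varepsilon,C$. Set $t=\lfloor\varepsilon\tau\rfloor$, $a=\lfloor\tau\rfloor-4t$ and $S=nt$.
>
> **Phase I.** Draw $S$ independent uniform pairs and serve them for $4tn$ rounds. Let $\widetilde H(b,g)$ be $n^2/S$ times the number of draws of $(b,g)$ that were served on both sides and were matches.
>
> **Phase II.** Maximize $\langle x,\widetilde H\rangle-\|x-y\|$ over $x\in\mathcal P$ and $K$-plans $y$. Round the maximizing $y$ to an $a$-set by Lemma 1, and serve it for $an$ rounds.

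**Theorem 3.** *Let $\sigma$ have a reference $\sigma^\circ$. Suppose the rows of $H^\circ$, and likewise its columns, can be covered by $C$ Hamming balls of radius $\delta n$. If*
$$T\ \ge\ \frac{k\ell^4}{\varepsilon^4}\Big(n+\frac{C^2}{\varepsilon^2}\Big),$$
*then $\mathbb EM_T(\mathrm{SPARK})\ge\mathrm{OPT}^\circ-O(\varepsilon T)$.*

The covering hypothesis always holds with $C$ independent of $n$. By Haussler's packing theorem [7], a subset of $\{0,1\}^n$ of VC dimension at most $d$ is covered by $e(d+1)(2e/\delta)^d$ balls of radius $\delta n$. A shattered set yields an identity submatrix, so we may take $d=k$ for both rows and columns.

Hence $2\tau_0$ logins per user suffice once $n\ge(k/\varepsilon)^{O(k)}$. For fixed $\varepsilon$, Theorem 2 shows that this market size is optimal up to a factor $\log k$ in the exponent. If the VC dimension is bounded, a market of size polynomial in $k/\varepsilon$ is enough.

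### 4.2 An efficient algorithm

SPARK solves an exponentially large optimization problem. In a larger market this can be avoided. We seat the users in small rooms, ask the same questions in every room, and let rooms that give identical answers learn from one another. A room has $m$ numbered seats per side. A *cell* is an element of $[m]^2$, and it names one pair in each room.

> **Algorithm 2: ROOMS**
>
> **Input:** $T,k,\varepsilon$. Set $Q=\lfloor\tau/\tau_0\rfloor$, $\tau'=\lfloor\tau/Q\rfloor$, $t=\lfloor\varepsilon\tau'\rfloor$, $a=\tau'-4t$, $m=\lceil aK\rceil$, $S=mt$ and $r=\lfloor n/m\rfloor$.
>
> Shuffle each side and cut out disjoint ordered groups $B_1,\dots,B_r$ and $G_1,\dots,G_r$ of size $m$. In epoch $u=1,\dots,Q$, the rooms are $B_i\times G_{i+u}$, with indices modulo $r$. Each epoch has two phases.
>
> **Phase I.** Draw a *mask* of $S$ independent uniform cells, common to all rooms. Draw one independent uniform *probe* cell for each room. Serve all these pairs for $4tn$ rounds. A room is *complete* if each occupant logs in more often than his or her seat occurs in the mask. Its *pattern* $\pi\in\{0,1\}^S$ records which mask cells are matches.
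>
> **Phase II.** Let $\widehat Y_\pi(c)$ count the complete rooms with pattern $\pi$ whose probe is the cell $c$ and is a match. For each observed $\pi$, find an $a$-set of cells $F_\pi$ of maximum total $\widehat Y_\pi$. For $an$ rounds, serve $F_\pi$ in every complete room with pattern $\pi$.

**Theorem 4.** *Let $\sigma$ have a reference $\sigma^\circ$. If $T\ge n\tau_0$ and $\log_2n\ge5k\tau_0^2$, then $\mathbb EM_T(\mathrm{ROOMS})\ge\mathrm{OPT}^\circ-O(\varepsilon T)$. The total running time is $O(T)$ on a word RAM.*

Together with Theorem 1, this gives the characterization.

**Corollary 1.** *Consider any preference model, and let $k$ be its exclusivity.*

1. *If $k<\infty$, one linear-time matchmaker, independent of the model, has regret $o(T)$ uniformly over its markets at every horizon $T=\omega(n)$.*
2. *If $k=\infty$, every matchmaker has worst-case regret $(1-o(1))T$ whenever $T=\omega(n)$ and $T=o(n\log n)$. For symmetric models the range extends to $T=o(n^{3/2})$.*
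3. *Let $\tau^*$ be the infimum of the thresholds such that, for all large $n$, regret at most $T/10$ is achievable whenever $\tau$ exceeds the threshold. If $k$ is finite and larger than an absolute constant, then $\tau^*=O(k\log^4k)$. If the model is also symmetric, then $\tau^*=\Omega(k)$.*

**Remark 1.** With a fixed number of exact clusters, ROOMS comes within $o(T)$ of the Omniscient Matchmaker at every $T=\omega(n)$, with no condition on $M$. This is a competitive ratio of $1-o(1)$ whenever $\mathbb EM_T^*=\Omega(T)$. Our bounds are additive, so they do not replace the multiplicative guarantee of [15] when $M\ll T$. That guarantee can also be stronger when the number of clusters grows quickly with $n$.

## 5 Conclusions and Open Questions

A preference model can be matched nearly optimally with boundedly many logins per user exactly when its exclusivity is finite. For every symmetric model, exclusivity also gives the required number of logins up to logarithmic factors. Three questions remain.

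1. What is the optimal dependence on $\varepsilon$?
2. In an asymmetric model, knowing which side declined carries information. What determines the position of $\tau^*$ between $\log k$ and $k\log^4k$?
3. Can a polynomial-time algorithm work at the market size of Theorem 3?

## Appendix A: Ancillary Lemmas

### A.1 Plans

We use the integrality of the bipartite degree-constrained polytope: for an integer $a$, any matrix with entries in $[0,1]$ and row and column sums at most $a$ is a convex combination of indicators of $a$-sets.

**Lemma 1.** *Serving an $a$-set for $an$ rounds leaves at most $n\sqrt a$ of its pairs unfinished in expectation. If $aK\le n$, any $K$-plan $y$ can be rounded to a random $a$-set containing $an\langle y,H\rangle$ matches in expectation. Moreover, (1) holds.*

*Proof.* A user's login count $N$ has mean $a$ and variance at most $a$. Hence $\mathbb E(a-N)^+=\frac12\mathbb E|N-a|\le\sqrt a/2$. Summing over the $2n$ users proves the first claim. The second is integrality applied to $(a/n)y$. Taking $a=\lfloor\tau\rfloor$ gives the lower bound in (1).

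For the upper bound, let $y(b,g)$ be $n/\tau$ times the probability that the Omniscient Matchmaker uncovers the match $(b,g)$. Each uncovered match uses a login of both partners. So $y$ is an $(n/\tau)$-plan, and $T\langle y,H\rangle=\mathbb EM_T^*$. ∎

**Lemma 2.** *If $H$ has exclusivity at most $k$, then $v_H(K')\le v_H(K)+k/(2K)$ for all $K,K'\ge1$.*

*Proof.* Fix a maximum matching of $H$, of size $\nu$. By integrality, $v_H(K')\le\nu/n$. By max-flow min-cut, there are $X\subseteq B$ and $Y\subseteq G$ with
$$v_H(K)=\frac{|B\setminus X|+|G\setminus Y|}n+\frac{K\,e(X,Y)}{n^2},$$
where $e(X,Y)$ counts the matches in $X\times Y$. Suppose $s$ edges of the matching lie in $X\times Y$. Then $|B\setminus X|+|G\setminus Y|\ge\nu-s$.

Join two of these $s$ edges if a match connects them. The resulting graph has independence number at most $k$. By Turán's theorem it has at least $s^2/(2k)-s/2$ edges, and these correspond to distinct matches. Adding the $s$ matching edges gives $e(X,Y)\ge s^2/(2k)$. Therefore
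$$v_H(K)\ge\frac\nu n-\frac sn+\frac K{2k}\Big(\frac sn\Big)^2\ge\frac\nu n-\frac k{2K}.\qquad∎$$

For the value of $K$ in Section 4, Lemmas 1 and 2 give
$$\mathrm{OPT}^\circ\le T\,\big(v_{H^\circ}(K)+\varepsilon\big).\tag{2}$$

A *piece* of a Boolean matrix is obtained by zeroing all entries outside a rectangle $X\times Y$. This does not increase exclusivity.

**Lemma 3.** *Take the parameters of Section 4.1. For every Boolean matrix $A$ there is a random tuple $(A_1,\dots,A_J)$ of pieces of $A$ such that:*

1. *the matrix $\sum_jw_jA_j$ always has row and column means at most $2$;*
2. *its expectation $y$ is a $K$-plan with $\|y\|\ge v_A(K)-6\varepsilon$.*

*In particular, $A_j$ has row and column means at most $p_j:=\min\{1,2/w_j\}$, and $p_j\ge1/K$.*

*Proof.* Put $\phi(i)=K\min\{1,2^{\Lambda-i}\}$ for integers $i\ge0$. Interpolate linearly, and let $\Phi(z)=\int_z^\infty\phi$. For nonnegative vectors $\alpha,\beta$ with averages $\bar\alpha,\bar\beta$, write $z(b,g)=\alpha_b+\beta_g$. Choose $\alpha,\beta$ minimizing the differentiable, coercive function
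$$\bar\alpha+\bar\beta+\langle A,\Phi(z)\rangle.$$

Let $u=A\,\phi(z)$, entrywise. The first-order conditions say that every row and column mean of $u$ is at most $1$, with equality where the corresponding $\alpha_b$ or $\beta_g$ is positive. Thus $u$ is a $K$-plan and $\bar\alpha+\bar\beta=\langle u,z\rangle$. Since $\phi(\Lambda+\ell)\le\varepsilon<1$, they also give $\alpha_b,\beta_g\le\Lambda+\ell$.

Let $y^*$ be an optimal $K$-plan supported on $A$. As $u=KA\ge y^*$ wherever $z<\Lambda$,
$$\Lambda\|y^*\|\le\langle y^*,z\rangle+\langle y^*,(\Lambda-z)^+\rangle\le\bar\alpha+\bar\beta+\langle u,(\Lambda-z)^+\rangle=\langle u,\max\{z,\Lambda\}\rangle.$$
Where $z\le\Lambda+\ell$, the maximum is at most $(1+\varepsilon)\Lambda$. Elsewhere $u\le\varepsilon$ and $z\le4\Lambda$. Hence $v_A(K)\le\|u\|+5\varepsilon$.

Now draw $\theta$ uniformly from $[0,1)$ and put $\alpha'_b=\lfloor\alpha_b+\theta\rfloor$ and $\beta'_g=\lceil\beta_g-\theta\rceil$. These lie in $\{0,\dots,\Lambda+\ell\}$. Their sum is $z'=\lceil z-\mathrm{frac}(\alpha_b+\theta)\rceil$, which lies in $\{\lfloor z\rfloor,\lceil z\rceil\}$ and has mean $z$. Consequently $\phi(z')\le2\phi(z)$ and $\mathbb E\phi(z')=\phi(z)$. The matrix
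$$x=A\,\phi(z')\,\mathbf 1[z'\le\Lambda+\ell]$$
therefore satisfies $x\le2u$ and $u-\varepsilon\le\mathbb Ex\le u$.

Finally, $x$ is the sum over $0\le i\le\ell$ and $0\le i'\le\Lambda+\ell$ of $K2^{-i}$ times the piece of $A$ on
$$\{b:\alpha'_b=i'\}\times\{g:\phi(i'+\beta'_g)=K2^{-i}\}.\qquad∎$$

### A.2 Sparse matrices of small exclusivity

The classical bound on the sum in the next lemma is the VC dimension [7, 8]. The factor $p$ is what makes our results nearly linear in $k$.

**Lemma 4.** *Let $V\in\{0,1\}^s$ have law $\mu$, with $\Pr(V_i=1)\le p$ for all $i$, where $0<p\le1$. Suppose the matrix whose rows form the support of $\mu$ has exclusivity at most $k$. Let $\eta_i$ be the least error probability in predicting $V_i$ from the other coordinates. Then*
$$\sum_i\eta_i\le8pk.$$

*Proof.* Let $\mathbf e_i$ be the $i$-th unit vector. We have
$$\eta_i=\sum_{u:\,u_i=0}\min\{\mu(u),\mu(u+\mathbf e_i)\}\le p.$$
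Consider the following experiment. Draw $u\sim\mu$, and mark each $i$ with $u_i=0$ with probability $\min\{1,\mu(u+\mathbf e_i)/\mu(u)\}$. Then $i$ is marked with probability $\eta_i$. Whenever it is marked, $u+\mathbf e_i$ is in the support of $\mu$.

Run $r=\lceil1/(4p)\rceil$ independent experiments. Call $i$ *free* if it is marked in one of them, and is zero and unmarked in all the others. By Bernoulli's inequality,
$$\Pr(i\text{ is free})=r\eta_i\big(1-\Pr(V_i=1)-\eta_i\big)^{r-1}\ge r\eta_i\big(1-2p(r-1)\big)\ge\frac{\eta_i}{8p}.$$

For each free $i$, take the vector $u+\mathbf e_i$ from the experiment that marked it. All the drawn vectors vanish on all free coordinates. So the chosen vectors form an identity matrix on those coordinates, and at most $k$ coordinates are free. Taking expectations proves the lemma. ∎

**Lemma 5.** *Let $A$ have exclusivity at most $k$ and column means at most $p\le1$. Let $b,g_1,g_2,\dots$ be independent and uniform, and let $V_i=A(b,g_i)$. Then $V_{s+1}$ can be predicted from $(V_{\le s},g_{\le s+1})$ with error probability at most $8pk/(s+1)$, and*
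$$\mathrm{Ent}(V_{\le s}\mid g_{\le s})\le9pk\ln^2(es/p).$$

*Proof.* Lemma 4 applies to every fixed sequence of columns, since repeating a column does not increase exclusivity. Exchangeability gives the first claim.

The conditional entropy of a bit is at most the binary entropy of its least prediction error $\eta$. For $0<\gamma\le1$, this is at most $\eta\ln(e/\eta)\le\eta\ln(1/\gamma)+\gamma$. The chain rule now gives
$$\mathrm{Ent}(V_{\le s}\mid g_{\le s})=\sum_{i=1}^s\mathrm{Ent}(V_i\mid V_{<i},g_{\le i})\le\sum_{i=1}^s\Big(\frac{8pk}i\ln\frac1\gamma+\gamma\Big).$$
Take $\gamma=p/s$. ∎

**Lemma 6.** *Let $A$ have exclusivity at most $k$, row and column means at most $p\le1$, and at most $2C$ distinct rows and $2C$ distinct columns. For every integer $s\ge1$ there is $Z\in\mathcal Z\big(27pk\ln^2(es/p)\big)$ with $\|A-Z\|\le96pk/s$.*

*Proof.* Partition the rows by their values on $s$ independent uniform columns. There are at most $2C$ classes. Let $P$ be the operator that averages rows within classes, and let $\|\cdot\|_2^2$ denote the mean squared entry.

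Since $q(1-q)\le\min\{q,1-q\}$, Lemma 5 gives $\mathbb E\|A-PA\|_2^2\le8pk/s$. It also bounds the expected entropy of the partition. By Markov's inequality, some choice of columns gives both entropy at most $27pk\ln^2(es/p)$ and $\|A-PA\|_2^2\le24pk/s$.

Choose a column partition with averaging operator $P'$ in the same way. Since $P$ is an orthogonal projection,
$$\|A-PP'A\|_2^2=\|A-PA\|_2^2+\|P(A-P'A)\|_2^2\le48pk/s.$$
Let $Z$ take the majority value of $A$ on each block. The inequality $\min\{q,1-q\}\le2q(1-q)$ gives $\|A-Z\|\le2\|A-PP'A\|_2^2$. ∎

## Appendix B: Proofs

### B.1 Proof of Theorem 1

Fix $k$ couples of types that form an induced matching. Give every user an independent uniform index in $[k]$, and the corresponding type. Two users then match exactly when their indices agree.

*The Omniscient Matchmaker.* Let $n_i$ boys and $n_i'$ girls have index $i$, and put $\lambda=n/k\ge\tau$. Assign $n/\max\{n_i,n_i',\lambda\}$ to each match of index $i$. This is a $k$-plan, and $k\le n/\tau$. The left side below is nondecreasing in $n_i$ and $n_i'$, so
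$$\frac{n_in_i'}{\max\{n_i,n_i',\lambda\}}\ge\frac{\min\{n_i,\lambda\}\min\{n_i',\lambda\}}\lambda\ge\lambda-(\lambda-n_i)^+-(\lambda-n_i')^+.$$
The right side has mean at least $\lambda-\sqrt\lambda$. The plan thus has expected value at least $1-1/\sqrt\tau$, and (1) gives the claim.

*Any matchmaker.* Fix a boy $b$, the logins, the matchmaker's coins and all other indices. The run depends on $b$'s index only through the answers to recommendations involving $b$, in either direction.

The first $r$ such recommendations form a binary decision tree with fewer than $2^r$ nodes. Each node names a girl of fixed index. So $b$ meets his own index during them with probability at most $2^r/k$. In a symmetric model all answers are negative until such a meeting, and the bound improves to $r/k$.

At most $2T/(r+1)$ boys are involved in more than $r$ recommendations. Let $f$ be the expected fraction of boys with an uncovered match. Taking $r=\lfloor\frac12\log_2k\rfloor$ gives
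$$f\le k^{-1/2}+\frac{4\tau}{\log_2k}\le\frac{6\tau}{\log_2k}.$$
In the symmetric case, $r=\lfloor\sqrt{2\tau k}\rfloor$ gives $f\le2\sqrt{2\tau/k}$.

A boy has at most as many uncovered matches as logins, and his login count has second moment at most $2\tau^2$. By Cauchy–Schwarz, $\mathbb EM_T(A)\le\sqrt{nf}\sqrt{2n\tau^2}=T\sqrt{2f}$. Both bounds follow. ∎

### B.2 Proof of Theorem 2

Let $H$ have independent fair entries, and let $\sigma$ be symmetric. For $s=\lceil2\log_2n\rceil$, the expected number of induced matchings of size $s$ is at most $n^{2s}2^{-s^2}/s!=o(1)$. So the exclusivity is at most $2\log_2n$ with probability $1-o(1)$.

With probability $1-o(1)$, all row and column means are $1/2+o(1)$. A multiple of $H$ is then a $2$-plan of value $1-o(1)$. By (1), $\mathbb EM_T^*\ge(1-o(1))T$.

Suppose $A$ examines $U$ distinct pairs. The first answer on each is a fresh fair coin, so $\mathbb EM_T(A)\le\mathbb EU/2$. Each uncovered match needs a second recommendation, so $U+M_T(A)\le2T$. Hence $\mathbb EM_T(A)\le2T/3$. Conditioning on the exclusivity bound changes both expectations by $o(T)$. ∎

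### B.3 Proof of Theorem 3

*Step 1: a good plan.* Partition the rows of $H^\circ$, and likewise its columns, into at most $C$ classes of diameter at most $2\delta n$. Choose an independent uniform representative in each class. Write $\rho(\cdot)$ for a user's representative, and put $A(b,g)=H^\circ(\rho(b),\rho(g))$.

Replacing $b$ by $\rho(b)$ changes at most a $2\delta$ fraction of the entries. For uniform $b$, the representative $\rho(b)$ is also uniform. So then replacing $g$ by $\rho(g)$ changes at most a $2\delta$ fraction in expectation. Fix representatives with $\|A-H^\circ\|\le4\delta$. The matrix $A$ has exclusivity at most $k$, and $v_A(K)\ge v_{H^\circ}(K)-4\varepsilon$.

Apply Lemma 3 to $A$, obtaining pieces $A_j$ and a plan $y$. At most $5\delta n^2$ ones of $A$ are zeros of $H$. Therefore
$$\langle y,H\rangle\ge\|y\|-5K\delta\ge v_{H^\circ}(K)-15\varepsilon.\tag{3}$$

*Step 2: the plan is close to $\mathcal P$.* Each $A_j$ has at most $C+1$ distinct rows and at most $C+1$ distinct columns. Lemma 6, with $p=p_j$ and $s=s_0$, gives $Z_j\in\mathcal Z(h/w_j)$ such that
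$$\sum_jw_j\|A_j-Z_j\|\le192Jk/s_0\le\varepsilon.$$
In particular $\|\sum_jw_jZ_j\|\le3$. Thus $x=\mathbb E\sum_jw_jZ_j$ belongs to $\mathcal P$, and $\|x-y\|\le\varepsilon$.

*Step 3: counting.* Put $n'=n+C^2/\varepsilon^2$. There are at most $(n+1)^{2C}$ vectors of class sizes. Each one of entropy at most $\eta$ is realized by at most $e^{n\eta}$ labeled partitions. Using $C\le\varepsilon\sqrt{n'}$ and $\ln(n+1)\le\sqrt{n'}$, we obtain for $\eta\ge\varepsilon$
$$\ln\big(2|\mathcal Z(\eta)|\big)\le2n\eta+4C\ln(n+1)+4C^2+1\le7n'\eta.$$
This applies to every $\eta=h/w_j$, since $h/K\ge\varepsilon$.

*Step 4: estimation.* Define $\widehat H$ like $\widetilde H$, but as if all draws had been served. For Boolean $Z$, the quantity $S\langle Z,\widehat H\rangle$ is binomial with mean $S\langle Z,H\rangle\le S\|Z\|$. Hence
$$\mathbb E\exp\big(\pm\varepsilon S\langle Z,\widehat H-H\rangle\big)\le\exp(\varepsilon^2S\|Z\|).$$
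Let $D_j$ be the maximum of $|\langle Z,\widehat H-H\rangle|-\varepsilon\|Z\|$ over $Z\in\mathcal Z(h/w_j)$. Then $\mathbb Ee^{\varepsilon SD_j}\le2|\mathcal Z(h/w_j)|$, and Jensen's inequality gives $\mathbb ED_j\le7n'h/(w_j\varepsilon S)$. Since $S\ge\varepsilon T/2\ge k\ell^4n'/(2\varepsilon^3)$,
$$\mathbb E\max_{x'\in\mathcal P}|\langle x',\widehat H-H\rangle|\le3\varepsilon+\sum_jw_j\mathbb ED_j\le3\varepsilon+\frac{7Jn'h}{\varepsilon S}=O(\varepsilon).$$

A user's list length $L$ and Phase I login count $N$ are independent binomials with means $t$ and $4t$. Therefore
$$\mathbb E2^{L-N}\le e^te^{-2t}=e^{-t}.\tag{4}$$
As $(L-N)^+\le2^{L-N}$, at most $2ne^{-t}$ draws are unfinished in expectation. So $\mathbb E\|\widehat H-\widetilde H\|\le1/t$. Members of $\mathcal P$ have entries at most $JK$, and $JK/t=O(\varepsilon)$. Consequently
$$\Delta=\max_{x'\in\mathcal P}|\langle x',\widetilde H-H\rangle|$$
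has expectation $O(\varepsilon)$.

*Step 5: conclusion.* The maximizer $(\hat x,\hat y)$ chosen by SPARK satisfies
$$\langle\hat y,H\rangle\ge\langle\hat x,\widetilde H\rangle-\|\hat x-\hat y\|-\Delta\ge\langle x,\widetilde H\rangle-\|x-y\|-\Delta\ge\langle y,H\rangle-2\varepsilon-2\Delta.$$
We have $aK\le n$, $a\ge(1-5\varepsilon)\tau$ and $n\sqrt a\le\varepsilon T$. Lemma 1 and (3) give $\mathbb EM_T(\mathrm{SPARK})\ge T(v_{H^\circ}(K)-O(\varepsilon))$. Now apply (2). ∎

### B.4 Proof of Theorem 4

*Parameters.* We have $m\le(a+1)K\le\tau'K\le n/Q$. Thus $r\ge Q$, and no pair shares a room in two epochs. Also $\tau_0-1\le\tau'\le2\tau_0$, so $S\le4k\tau_0^2$ and $m\le2\tau_0^2$. The hypothesis on $n$ implies
$$n\ge2^Sm^6/\varepsilon^2.\tag{5}$$
Apply Lemma 3 to $H^\circ$, obtaining pieces $A_j$ and a plan $y$ with $\langle y,H\rangle\ge v_{H^\circ}(K)-7\varepsilon$.

In Steps 1–3 we study an *ideal room*, whose boys $\mathbf b=(b_1,\dots,b_m)$ and girls $\mathbf g=(g_1,\dots,g_m)$ are independent and uniform. For a matrix $X$ on $B\times G$, let $X^\square=(X(b_i,g_{i'}))_{i,i'}$. Put $R=H^\square$.

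*Step 1: each piece has low entropy.* Fix a realization of the pieces, and let $Z=A_j^\square$. Since $\mathbf b$ and $\mathbf g$ are independent,
$$I(Z;\mathbf g)\le I(Z,\mathbf b;\mathbf g)=I(Z;\mathbf g\mid\mathbf b)\le\mathrm{Ent}(Z\mid\mathbf b).$$
Hence $\mathrm{Ent}(Z)\le\mathrm{Ent}(Z\mid\mathbf g)+\mathrm{Ent}(Z\mid\mathbf b)$. Applying Lemma 5 to each row and each column gives
$$w_j\,\mathrm{Ent}(Z)\le36mk\ln^2(emK)=O(mk\ell^2).\tag{6}$$

*Step 2: the mask reveals the value of the plan.* Let $c_1,\dots,c_S$ be the mask, and let $O_i=(c_i,R(c_i))$. For $0\le s<S$, put
$$q_s=\mathbb E[R\mid O_{\le s}],\qquad q_s^Z=\mathbb E[R\mid O_{\le s},Z].$$
The cell $c_{s+1}$ is uniform and independent of the room and of $O_{\le s}$. Pinsker's inequality and the chain rule therefore yield
$$2\sum_{s<S}\mathbb E\|q_s^Z-q_s\|_2^2\le\sum_{s<S}I(Z;O_{s+1}\mid O_{\le s})\le\mathrm{Ent}(Z).$$
From now on let $s$ be independent and uniform on $\{0,\dots,S-1\}$. For $z\in\{0,1\}$ and real $u$ we have $zu\le\varepsilon z+u^2/(4\varepsilon)$. Hence
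$$\mathbb E\langle Z,R-q_s\rangle=\mathbb E\langle Z,q_s^Z-q_s\rangle\le\varepsilon\|A_j\|+\frac{\mathrm{Ent}(Z)}{8\varepsilon S}.$$
Multiply by $w_j$, sum over $j$, and average over the pieces. The matrix $q_s$ depends on neither $j$ nor the pieces. By (6), $S=mt$ and $t=\Omega(k\ell^4/\varepsilon^3)$,
$$\mathbb E\langle y^\square,q_s\rangle\ge\langle y,H\rangle-2\varepsilon-O\Big(\frac{Jk\ell^2}{\varepsilon t}\Big)=\langle y,H\rangle-O(\varepsilon).\tag{7}$$

*Step 3: a good rule exists.* Let $F^\circ$ be an $a$-set of cells maximizing $\sum_{c\in F^\circ}q_s(c)$. It is a function of $s$, the mask and the pattern. Its expected number of matches therefore equals the expectation of this maximum.

The matrix $(a/m)y^\square$ has entries in $[0,1]$. Given $b_i$, its $i$-th row sum is a sum of independent variables, with mean and variance at most $a$. Its expected excess over $a$ is thus at most $\sqrt a$. The same holds for columns. Removing expected mass at most $2m\sqrt a$ makes all row and column sums at most $a$. By integrality and (7),
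$$\mathbb E\sum_{c\in F^\circ}R(c)\ge am\,\mathbb E\langle y^\square,q_s\rangle-2m\sqrt a\ge am\big(\langle y,H\rangle-O(\varepsilon)\big).\tag{8}$$

*Step 4: actual rooms.* Fix an epoch, and apply the same rule $F^\circ$ to every room, with a common $s$. The occupants of a room are sampled without replacement. Their law is within total variation distance $m^2/n\le\varepsilon$ of the ideal one, so (8) still holds.

Inequality (4) applies to each seat. It shows that a room is incomplete with probability at most $2me^{-t}\le\varepsilon$. Since $rm\ge(1-\varepsilon)n$, the rule selects at least $an(\langle y,H\rangle-O(\varepsilon))$ matches in complete rooms, in expectation.

*Step 5: the probes find an almost equally good rule.* Condition on the rooms, the mask and the Phase I logins. Let $N_\pi$ be the number of complete rooms with pattern $\pi$. Let $Y_\pi(c)$ be the number of these that have a match at $c$.

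The probes are still independent and uniform. So $m^2\widehat Y_\pi(c)$ has mean $Y_\pi(c)$ and variance at most $m^2N_\pi$. By Cauchy–Schwarz and (5),
$$\mathbb E\sum_{\pi,c}\big|m^2\widehat Y_\pi(c)-Y_\pi(c)\big|\le m^3\sum_\pi\sqrt{N_\pi}\le m^3\sqrt{2^Sn}\le\varepsilon n.$$
Each $F_\pi$ maximizes the total of $\widehat Y_\pi$. Hence the sets $F_\pi$ contain, in expectation, at most $\varepsilon n$ fewer matches in complete rooms than those chosen by $F^\circ$.

Their union over the rooms is an $a$-set, so serving it loses at most $n\sqrt a$ more by Lemma 1. Different epochs concern different pairs, and $Qa\ge(1-O(\varepsilon))\tau$. Summing over the epochs and applying (2) proves the bound.

*Running time.* In each epoch, a binary trie groups the patterns in time $O(rS)=O(nt)$. Each $F_\pi$ is a minimum-cost flow, computable in time $O(m^6)$. By (5), these computations cost $O(n)$ together. Each recommendation takes constant time, so the total is $O(T)$. ∎

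### B.5 Proof of Corollary 1

For part 1, run ROOMS with parameters $k_n$ and $\varepsilon_n=1/k_n$. Here $k_n\ge10$ is the largest integer for which both numerical hypotheses of Theorem 4 hold. Since $\tau\to\infty$, it exists for large $n$ and tends to infinity. Eventually $k_n\ge k$, and the regret is $O(T/k_n)$.

For part 2, apply Theorem 1 with $\lfloor\sqrt n\rfloor$ in place of $k$.

For part 3, the upper bound is Theorem 4 with a small absolute constant $\varepsilon$. For the lower bound, Theorem 1 gives regret at least $T/5$ whenever $100\le\tau\le k/1296$ and $n\ge k\tau$. ∎
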